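\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tL}{\tilde\Lambda}

\title{Optimal Linear Filtering for Interacting Particle Systems:\\ Existence and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear filter with one common gain that Dorogovtsev, Han, Hlyniana and Li proposed for a linear stochastic differential equation with interaction. They gave a necessary condition on the optimal gain in dimension one. We obtain the necessary condition in every dimension. When the coefficients are bounded, and the weight and the averaged observation noise covariance are uniformly positive definite, we prove that a bounded optimal gain exists. Under the same assumptions, a solution of the necessary condition is globally optimal if it satisfies two explicit matrix inequalities. This test is also necessary, and the optimal gain is unique, if the Kalman--Bucy filters of the mean and of the fluctuation are nondegenerate, exponentially stable and have close gains. The closeness required does not depend on the horizon. For a class of scalar models with constant coefficients we give an explicit bound on the data under which the necessary condition alone is sufficient, and we show that its constant is best possible.
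\end{abstract}

\section{Introduction}

This paper concerns the estimation of a family of interacting particles from noisy linear measurements. The model comes from Dorogovtsev's stochastic differential equations (SDEs) with interaction \cite{D03,D23},
\[
\left\{\begin{array}{l}
dx(u,t)=a(x(u,t),\mu_t,t)\,dt+b(x(u,t),\mu_t,t)\,dW(t),\\
x(u,0)=u\in\R^n,\qquad \mu_t=\mu_0\circ x(\cdot,t)^{-1}.
\end{array}\right.
\]
One particle starts from each point $u$. The flow carries the probability measure $\mu_0$ to $\mu_t$, and the particles influence each other through this measure.

For a single linear signal the filtering problem was solved by Kalman and Bucy \cite{KB}; for nonlinear signals see Kushner \cite{Ku} and Zakai \cite{Za}. Athans and Tse \cite{AT} derived the Kalman--Bucy filter by regarding its gain as a control of the error covariance, a method also used in \cite{AL}. Dorogovtsev, Han, Hlyniana and Li \cite{DHHL} applied it to a linear SDE with interaction. In their filter all particles process their measurements with the same gain $\Gamma(t)$. Their main result \cite[Theorem 5]{DHHL} is a system of integral equations that an optimal gain must satisfy in dimension one. It leaves open whether an optimal gain exists, and whether a solution of the system is optimal.

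We split the error into its mean and its fluctuation over the particles. This device is familiar in mean-field problems. Arabneydi and Aghdam \cite{AA} use it in discrete time to obtain two separate Kalman filters. Here the two parts must share one gain, and the resulting control problem is not convex in general. The dual problem of one feedback gain for several plants has been studied for constant gains. In discrete time and on an infinite horizon, Fujinami et al.\ \cite{FLMP} prove that a gradient method reaches the global minimum when the plants are close. Policy iteration is treated in \cite{PY}, and a spurious local minimum for two plants is found numerically in \cite{SBM}. Bettiol et al.\ \cite{BIGKV} give a gradient formula and a fixed point identity for a shared constant gain on a finite horizon. In our problem the gain ranges over all bounded measurable functions of time.

We prove the following results for the class of filters of \cite{DHHL}.
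\begin{enumerate}
\item In every dimension, an optimal gain solves a two-point boundary value problem for four matrices (Theorem \ref{nec}). We call its solutions stationary.
\item Let the coefficients be bounded, and let the weight and the averaged observation noise covariance be uniformly positive definite. Then a bounded optimal gain exists, for every dimension, horizon and strength of interaction (Theorem \ref{exist}).
\item Under the same assumptions, a stationary gain that satisfies two matrix inequalities is globally optimal (Theorem \ref{suff}). A simple form of this test contains the constant $1/4$, which cannot be increased.
\item Let the Kalman--Bucy filters of the mean and of the fluctuation be nondegenerate and exponentially stable, with close gains. Then the test is necessary and sufficient, the optimal gain is unique, and an iteration converges to it geometrically. The constants do not depend on the horizon (Theorem \ref{uniq}).
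\item For a scalar signal with constant coefficients and unit weight there are two explicit results. If the observation is scalar, its noise is the same for all particles, and a sign condition holds, an inequality with a sharp constant guarantees that stationary means optimal (Theorem \ref{scalar}). If instead all noises are nondegenerate and some gain stabilizes both parts, a constant gain is optimal up to an error bounded in the horizon (Theorem \ref{long}).
\end{enumerate}
Examples show that existence, uniqueness and sufficiency can each fail when hypotheses are dropped.

After the splitting, the first item follows by the classical variational argument. The main new steps are an a priori bound for minimizing gains up to the terminal time, where the problem degenerates, and a differential identity for Stein's loss \cite{JS} between two adjoint matrices.

Section 2 describes the model and the filters. Section 3 reduces the problem to the control of two Lyapunov equations. Section 4 contains the necessary condition and the existence theorem, Section 5 the sufficient conditions, and Section 6 the scalar case.

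\section{The model and the class of filters}

For a function $\phi(u,t)$ put $\bar\phi_t=\int\phi(u,t)\mu_0(du)$. The signal $x$ takes values in $\R^n$, the measurement $y$ takes values in $\R^m$, and on $[0,T]$
\begin{equation}\label{xy}
\left\{\begin{array}{l}
dx(u,t)=\big(A(t)x(u,t)+B(t)\bar x_t\big)dt+\sigma(u,t)\,dW(t),\qquad x(u,0)=u,\\[2pt]
dy(u,t)=\big(C(t)x(u,t)+D(t)\bar x_t\big)dt+\gamma(u,t)\,dV(t).
\end{array}\right.
\end{equation}
The coefficients and $y(u,0)$ are deterministic. A \emph{gain} is an element $\Gamma$ of $L^\infty([0,T],\R^{n\times m})$. As in \cite{DHHL}, it defines the unbiased filter
\begin{equation}\label{z}
dz(u,t)=\big((A-\Gamma C)z(u,t)+(B-\Gamma D)\bar z_t\big)dt+\Gamma\,dy(u,t),\qquad z(u,0)=u.
\end{equation}
Let $e=x-z$ and $K(u,t)=\mathbb E\,e(u,t)e(u,t)'$, where the prime denotes transposition. Given a symmetric positive definite weight $\Sigma(t)$, we call a gain \emph{optimal} if it minimizes
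\[
J(\Gamma)=\int_{\R^n}\int_0^T\Tr\big(\Sigma(t)K(u,t)\big)\,dt\,\mu_0(du)
\]
over all gains. Thus optimality always refers to the class \eqref{z}.

We write $|X|$ for the Frobenius norm, $\|X\|$ for the operator norm, and $\|\Gamma\|_\infty$ for the essential supremum of $|\Gamma(t)|$. The symbols $\succeq$ and $\succ$ refer to the order of symmetric matrices, and $a^-=\max(-a,0)$. Relations between functions of $t$ hold almost everywhere.

\section{Reduction to a control problem for two covariances}

The index $1$ will refer to the mean and the index $2$ to the fluctuation. With $Q,Q_0$ as in (A1) below, set
\begin{gather*}
A_1=A+B,\qquad C_1=C+D,\qquad S_1=\bar\sigma Q\bar\sigma',\qquad R_1=\bar\gamma Q_0\bar\gamma',\\
A_2=A,\quad C_2=C,\quad S_2=\int(\sigma-\bar\sigma)Q(\sigma-\bar\sigma)'d\mu_0,\quad
R_2=\int(\gamma-\bar\gamma)Q_0(\gamma-\bar\gamma)'d\mu_0 .
\end{gather*}
The first two of the following assumptions are always in force. The third is used only where stated.
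\begin{enumerate}
\item[(A1)] $W$ and $V$ are independent Brownian motions in $\R^d$ with covariances $tQ$ and $tQ_0$, and $\mu_0$ has a finite first moment.
\item[(A2)] $A,B,C,D,\Sigma$ are integrable on $[0,T]$, and $\sigma,\gamma$ are square integrable with respect to $\mu_0(du)\,dt$.
\item[(A3)] There is $L\ge1$ such that $A_i,C_i,S_i,R_i,\Sigma$ have operator norm at most $L$, and
\[
\Sigma\succeq L^{-1}I,\qquad R_1+R_2=\int\gamma Q_0\gamma'\,d\mu_0\succeq L^{-1}I .
\]
\end{enumerate}
Under (A3), both $R_1$ and $R_2$ may be singular.

For a gain $\Gamma$ let $F_i=A_i-\Gamma C_i$, and let $\Phi_i(t,s)$ be the transition matrix of $F_i$. Define $P_i\succeq0$ and $\Lambda_i$ by
\begin{align}
\dot P_i&=F_iP_i+P_iF_i'+S_i+\Gamma R_i\Gamma', & P_i(0)&=0,\label{P}\\
-\dot\Lambda_i&=F_i'\Lambda_i+\Lambda_iF_i+\Sigma, & \Lambda_i(T)&=0.\label{L}
\end{align}
Then
\begin{equation}\label{Lint}
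\Lambda_i(t)=\int_t^T\Phi_i(s,t)'\Sigma(s)\Phi_i(s,t)\,ds\succ0\qquad(t<T).
\end{equation}
We also put
\[
E_i=\Gamma R_i-P_iC_i',\qquad G_i=\Lambda_iE_i .
\]
Objects attached to a second gain $\tilde\Gamma$ carry a tilde.

\begin{lemma}\label{split}
For every gain, $\int K(u,t)\mu_0(du)=P_1(t)+P_2(t)$. Hence $J=J_1+J_2$, where
\begin{equation}\label{Ji}
J_i(\Gamma)=\int_0^T\Tr(\Sigma P_i)\,dt=\int_0^T\Tr\big(\Lambda_i(S_i+\Gamma R_i\Gamma')\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{xy} and \eqref{z}, $e(u,0)=0$ and
\[
de=\big(F_2e+(B-\Gamma D)\bar e\big)dt+\sigma\,dW-\Gamma\gamma\,dV .
\]
We integrate in $u$ by the stochastic Fubini theorem and subtract. With $f=e-\bar e$ this gives
\[
d\bar e=F_1\bar e\,dt+\bar\sigma\,dW-\Gamma\bar\gamma\,dV,\qquad
df=F_2f\,dt+(\sigma-\bar\sigma)\,dW-\Gamma(\gamma-\bar\gamma)\,dV .
\]
By It\^o's formula, $\mathbb E\,\bar e\bar e'=P_1$ and $\int\mathbb E\,ff'\,d\mu_0=P_2$. Since $\int f\,d\mu_0=0$, we have $\int ee'\,d\mu_0=\bar e\bar e'+\int ff'\,d\mu_0$. The second equality in \eqref{Ji} follows by integrating the derivative of $\Tr(\Lambda_iP_i)$ over $[0,T]$.
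\end{proof}

Next we compare two gains. Formula \eqref{dJ} is a version of the standard cost difference formula of linear-quadratic control; see for example \cite{FGKM}.

\begin{lemma}\label{diff}
Let $\Gamma$ and $\tilde\Gamma=\Gamma+\beta$ be gains. Then
\begin{align}
\tL_i(t)-\Lambda_i(t)&=-\int_t^T\Phi_i(s,t)'\big(C_i'\beta'\tL_i+\tL_i\beta C_i\big)(s)\,\Phi_i(s,t)\,ds,\label{dL}\\
J_i(\tilde\Gamma)-J_i(\Gamma)&=\int_0^T\Tr\big(\tL_i(2E_i\beta'+\beta R_i\beta')\big)\,dt .\label{dJ}
\end{align}
The G\^ateaux derivative of $J$ at $\Gamma$ in the direction $\beta$ is $2\int_0^T\Tr((G_1+G_2)\beta')\,dt$.
\end{lemma}

\begin{proof}
We have $\tilde F_i=F_i-\beta C_i$. Subtracting the two copies of \eqref{L} gives \eqref{dL}. Subtracting the two copies of \eqref{P} shows that $X=\tilde P_i-P_i$ satisfies
\begin{equation}\label{dP}
\dot X=\tilde F_iX+X\tilde F_i'+\beta E_i'+E_i\beta'+\beta R_i\beta',\qquad X(0)=0 .
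\end{equation}
Integrating the derivative of $\Tr(\tL_iX)$ gives \eqref{dJ}. Finally, replace $\beta$ by $\eps\beta$ in \eqref{dJ}. As $\eps\to0$, $\tL_i\to\Lambda_i$ uniformly, while $E_i$ and $R_i$ are integrable.
\end{proof}

\section{The optimal filter: necessary condition and existence}

We call a gain \emph{stationary} if $G_1+G_2=0$.

\begin{theorem}\label{nec}
Every optimal gain $\Gamma$ is stationary. That is, together with the solutions of \eqref{P} and \eqref{L}, it satisfies
\begin{equation}\label{stat}
\Lambda_1\Gamma R_1+\Lambda_2\Gamma R_2=\Lambda_1P_1C_1'+\Lambda_2P_2C_2' .
\end{equation}
\end{theorem}

\begin{proof}
At a minimum, the derivative in Lemma \ref{diff} vanishes for every bounded $\beta$.
\end{proof}

For $n=m=1$, equation \eqref{dP} shows that the G\^ateaux derivative of the averaged covariance has the kernel $\bar K_2(s,t)=2\sum_i\Phi_i(s,t)^2E_i(t)$. So \eqref{stat} takes the form $\int_t^T\Sigma(s)\bar K_2(s,t)\,ds=0$ of \cite[Theorem 5]{DHHL}. The expression for $\bar K_2$ printed there needs correction. For instance, the mixed $V$-terms of the covariance contain $\bar\sigma$ where the It\^o isometry gives $\Gamma\bar\gamma$. We do not use those formulas.

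Write $\mathcal L_tX=\Lambda_1XR_1+\Lambda_2XR_2$. If (A3) holds and $\Lambda_1(t),\Lambda_2(t)\succeq aI$ with $a>0$, then
\begin{equation}\label{coer}
\Tr\big((\mathcal L_tX)X'\big)\ge a\Tr\big(X(R_1+R_2)X'\big)\ge aL^{-1}|X|^2 .
\end{equation}
So \eqref{stat} can be solved for $\Gamma(t)$ when $t<T$, and \eqref{P}, \eqref{L} become a closed boundary value problem.

Existence does not follow directly from \eqref{Ji}. The weight $\Lambda_i$ of the quadratic term vanishes at $T$, and it can be small everywhere when the gain is large. The next lemma overcomes both difficulties. Let $\mathcal U_N=\{\Gamma:\|\Gamma\|_\infty\le N\}$.

\begin{lemma}\label{apriori}
Assume (A3). There is $N_0=N_0(L,T,n,m)$ such that, for every $N>0$, every minimizer of $J$ on $\mathcal U_N$ belongs to $\mathcal U_{N_0}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be such a minimizer. The letter $c$ denotes positive constants that depend only on $L,T,n,m$. Put
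\[
p(t)=1+\Tr\big(P_1(t)+P_2(t)\big),\qquad q(t)=\int_t^Tp(s)\,ds .
\]

\emph{Step 1: decay of $q$.} Fix $t<T$ and replace $\Gamma$ by zero on $(t,T]$. The new gain lies in $\mathcal U_N$. Its function $p^0$ equals $p$ on $[0,t]$ and satisfies $\dot p^0\le cp^0$ on $[t,T]$. By minimality,
\[
L^{-1}\int_t^T(p-1)\,ds\le L\int_t^Tp^0\,ds\le c(T-t)p(t).
\]
Since $p\ge1$, there is $\kappa=\kappa(L,T,n,m)$ with $q(t)\le\kappa(T-t)p(t)$. Now $p(0)=1$ and $\dot q=-p$, so
\begin{equation}\label{tail}
q(t)\le\kappa T(1-t/T)^{1/\kappa}.
\end{equation}

\emph{Step 2: a bound for $\int_0^T|\Gamma|\,dt$.} Taking traces in \eqref{P} gives
\[
\dot p\ge L^{-1}|\Gamma|^2-c|\Gamma|p-cp\ge(2L)^{-1}|\Gamma|^2-cp^2 .
\]
Therefore
\begin{equation}\label{logp}
\frac{d}{dt}\log p\ge\frac{|\Gamma|^2}{2Lp}-cp .
\end{equation}
In particular $p(s)\ge e^{-cq(0)}p(t)$ for $s\ge t$. Integration over $s\in[t,T]$ gives $(T-t)p(t)\le e^{cq(0)}q(0)\le c$. Let $t_k=T(1-2^{-k})$. Integrating \eqref{logp} from $0$, we obtain
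\[
\int_0^{t_{k+1}}\frac{|\Gamma|^2}{p}\,dt\le2L\big(\log p(t_{k+1})+cq(0)\big)\le c(k+1).
\]
By the Cauchy--Schwarz inequality on each $[t_k,t_{k+1}]$ and by \eqref{tail},
\begin{equation}\label{L1}
\int_0^T|\Gamma|\,dt\le\sum_{k\ge0}q(t_k)^{1/2}\Big(\int_0^{t_{k+1}}\frac{|\Gamma|^2}{p}\,dt\Big)^{1/2}
\le c\sum_{k\ge0}2^{-k/(2\kappa)}\sqrt{k+1}\le c .
\end{equation}

\emph{Step 3: a pointwise bound.} By \eqref{L1}, the matrices $\Phi_i$ and their inverses are bounded by $c$. So \eqref{Lint} gives
\[
c^{-1}(T-t)I\preceq\Lambda_i(t)\preceq c(T-t)I .
\]
For a Borel set $\Omega\subset[0,T]$ and $0<\eps<1$, the gain $\Gamma-\eps\mathbf 1_\Omega\Gamma$ lies in $\mathcal U_N$. Lemma \ref{diff} therefore gives $\Tr((G_1+G_2)\Gamma')\le0$ almost everywhere. By \eqref{coer},
\[
c^{-1}(T-t)|\Gamma|^2\le\sum_i\Tr(\Lambda_iP_iC_i'\Gamma')\le c(T-t)\,p\,|\Gamma| .
\]
Thus $|\Gamma|\le cp$. Returning to \eqref{P}, we get
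\[
\dot p\le c\big(p+|\Gamma|p+|\Gamma|^2\big)\le c(1+|\Gamma|)p .
\]
Gronwall's inequality and \eqref{L1} give $p\le c$, and hence $|\Gamma|\le c$.
\end{proof}

\begin{theorem}\label{exist}
Assume (A3). Then an optimal gain exists. Every optimal gain solves \eqref{P}, \eqref{L}, \eqref{stat} and satisfies $\|\Gamma\|_\infty\le N_0(L,T,n,m)$.
\end{theorem}

\begin{proof}
We first show that $J$ attains its minimum on $\mathcal U_N$. Take a minimizing sequence $\Gamma^k$ that converges weakly$^*$ to some $\Gamma\in\mathcal U_N$. The corresponding functions $\Lambda_i^k$ are uniformly bounded and uniformly Lipschitz, so along a subsequence they converge uniformly. Passing to the limit in the integral form of \eqref{L} identifies the limits as the matrices $\Lambda_i$ of $\Gamma$. By \eqref{Ji},
\[
J(\Gamma^k)=\sum_i\int_0^T\Tr\big(\Lambda_i(S_i+\Gamma^kR_i(\Gamma^k)')\big)\,dt+o(1).
\]
With $\Lambda_i$ fixed, the sum is a convex continuous function of $\Gamma^k\in L^2$, hence weakly lower semicontinuous. Thus $J(\Gamma)\le\liminf J(\Gamma^k)$.

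By Lemma \ref{apriori}, the minimum on $\mathcal U_N$ equals the minimum on $\mathcal U_{N_0}$ for all $N\ge N_0$. So a minimizer on $\mathcal U_{N_0}$ is optimal. The last assertion follows from Theorem \ref{nec} and Lemma \ref{apriori}.
\end{proof}

\begin{example}
The lower bound on $R_1+R_2$ cannot be omitted. Let $n=m=d=1$, $A=B=D=\gamma=0$ and $C=\sigma=Q=\Sigma=1$. Every gain has positive cost, while the constant gain $k>0$ has cost at most $T/(2k)$. So no gain is optimal.
\end{example}

\section{Sufficient conditions and uniqueness}

To compare a stationary gain with an arbitrary one, we must control $\tL_i-\Lambda_i$ in \eqref{dJ} without assuming that $\beta$ is small. We measure this difference by Stein's loss.

\begin{lemma}\label{stein}
Assume (A3), and let $\Gamma$ and $\tilde\Gamma=\Gamma+\beta$ be gains. Fix $i$ and omit it from the notation. For $t<T$ put
\[
Z=\Lambda^{-1}-\tL^{-1},\qquad h=\Tr(\Lambda^{-1}\tL)-n-\log\det(\Lambda^{-1}\tL).
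\]
Then $Z$ is bounded, $h$ extends to a Lipschitz function on $[0,T]$ with $h(T)=0$, and
\begin{equation}\label{h}
0\le h\le\Tr(\tL Z\Lambda Z),\qquad
\dot h=\Tr\big(\tL(2ZC'\beta'+Z\Sigma Z)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n>0$ be the eigenvalues of $\Lambda^{-1}\tL$. Since $\tL Z\Lambda=\tL-\Lambda$,
\[
h=\sum_j(x_j-1-\log x_j),\qquad \Tr(\tL Z\Lambda Z)=\sum_j(x_j-2+x_j^{-1}).
\]
The inequalities follow from $1-x^{-1}\le\log x\le x-1$. From \eqref{L} and $F-\tilde F=\beta C$ we get
\begin{align*}
\frac{d}{dt}\Tr(\Lambda^{-1}\tL)&=2\Tr(\Lambda^{-1}\tL\beta C)+\Tr\big(\Sigma(\Lambda^{-1}\tL\Lambda^{-1}-\Lambda^{-1})\big),\\
\frac{d}{dt}\log\det(\Lambda^{-1}\tL)&=2\Tr(\beta C)+\Tr\big(\Sigma(\Lambda^{-1}-\tL^{-1})\big).
\end{align*}
The formula for $\dot h$ follows by subtraction, because
\[
\Lambda^{-1}\tL-I=Z\tL,\qquad \Lambda^{-1}\tL\Lambda^{-1}-2\Lambda^{-1}+\tL^{-1}=Z\tL Z .
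\]
Both gains are bounded, so by \eqref{Lint} the eigenvalues of $\Lambda$ and $\tL$ lie between two positive multiples of $T-t$. By \eqref{dL}, $\tL-\Lambda=O((T-t)^2)$. Hence $Z=\tL^{-1}(\tL-\Lambda)\Lambda^{-1}$ is bounded. Now \eqref{h} shows that $\dot h$ is bounded and that $h(t)\to0$ as $t\to T$.
\end{proof}

\begin{theorem}\label{suff}
Assume (A3), and let $\Gamma$ be a stationary gain. Suppose that there are absolutely continuous functions $\theta_1,\theta_2\ge0$ on $[0,T]$ such that
\begin{equation}\label{LMI}
\mathcal M_i:=\begin{pmatrix}R_i&(G_i+\theta_iC_i')'\\[2pt] G_i+\theta_iC_i'&\theta_i\Sigma-(\dot\theta_i)^-\Lambda_i\end{pmatrix}\succeq0,\qquad i=1,2 .
\end{equation}
Then $\Gamma$ is optimal. If in addition, for almost every $t$, one of $\mathcal M_1(t),\mathcal M_2(t)$ is positive definite, then $\Gamma$ is the only optimal gain.

In particular, a stationary gain is the only optimal gain if $R_1,R_2\succ0$ and there are positive constants $g_i,\ell_i$ with
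\begin{equation}\label{quarter}
\|\Sigma^{-1/2}G_iR_i^{-1/2}\|\le g_i,\qquad\|\Sigma^{-1/2}C_i'R_i^{-1/2}\|\le\ell_i,\qquad g_i\ell_i<\tfrac14\qquad(i=1,2).
\end{equation}
\end{theorem}

\begin{proof}
Let $\tilde\Gamma=\Gamma+\beta$ be any gain, and let $Z_i,h_i$ be as in Lemma \ref{stein}. We have $\tL_iE_i=G_i+\tL_iZ_iG_i$ and $G_1+G_2=0$. So \eqref{dJ} gives
\[
J(\tilde\Gamma)-J(\Gamma)=\sum_i\int_0^T\Tr\big(\tL_i(\beta R_i\beta'+2Z_iG_i\beta')\big)\,dt .
\]
On the other hand, Lemma \ref{stein} gives
\begin{align*}
0\ge-\theta_i(0)h_i(0)&=\int_0^T(\theta_i\dot h_i+\dot\theta_ih_i)\,dt\\
&\ge\int_0^T\Tr\Big(\tL_i\big(2\theta_iZ_iC_i'\beta'+Z_i(\theta_i\Sigma-(\dot\theta_i)^-\Lambda_i)Z_i\big)\Big)dt .
\end{align*}
Let $Y_i$ be the $n\times(m+n)$ block matrix $(\beta\ \ Z_i)$. Adding these relations, we obtain
\[
J(\tilde\Gamma)-J(\Gamma)\ge\sum_i\int_0^T\Tr\big(\tL_iY_i\mathcal M_iY_i'\big)\,dt\ge0 .
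\]
If $J(\tilde\Gamma)=J(\Gamma)$, both integrands vanish. Since $\tL_i\succ0$ on $[0,T)$, this forces $\beta=0$ wherever one of the $\mathcal M_i$ is positive definite.

Under \eqref{quarter}, take the constant $\theta_i=1/(4\ell_i^2)$. Then
\[
\|\Sigma^{-1/2}(G_i+\theta_iC_i')R_i^{-1/2}\|\le g_i+\frac1{4\ell_i}<\frac1{2\ell_i}=\sqrt{\theta_i},
\]
which means that $\mathcal M_i\succ0$.
\end{proof}

We now give a condition on the data under which this test characterizes the optimal gain. When $R_i$ is uniformly positive definite, the $i$-th part has its own Kalman--Bucy gain $\Gamma_i=\Pi_iC_i'R_i^{-1}$, where
\[
\dot\Pi_i=A_i\Pi_i+\Pi_iA_i'+S_i-\Pi_iC_i'R_i^{-1}C_i\Pi_i,\qquad\Pi_i(0)=0 .
\]
For any gain $\Gamma$, subtracting this equation from \eqref{P} shows that $\Delta_i=P_i-\Pi_i$ satisfies
\begin{equation}\label{Delta}
\dot\Delta_i=F_i\Delta_i+\Delta_iF_i'+(\Gamma-\Gamma_i)R_i(\Gamma-\Gamma_i)',\qquad\Delta_i(0)=0 .
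\end{equation}
In particular $\Delta_i\succeq0$. We use the following assumption, with the same $L$ as in (A3).
\begin{enumerate}
\item[(A4)] For $i=1,2$, we have $R_i\succeq L^{-1}I$ and $\|\Gamma_i\|_\infty\le L$, and the transition matrix of $A_i-\Gamma_iC_i$ has norm at most $Le^{-(t-s)/L}$ for $0\le s\le t\le T$.
\end{enumerate}
For a gain $\Gamma$, solve \eqref{P} and \eqref{L} and set
\[
(\mathcal T\Gamma)(t)=\mathcal L_t^{-1}\big(\Lambda_1P_1C_1'+\Lambda_2P_2C_2'\big).
\]
The stationary gains are the fixed points of $\mathcal T$. Iterations of this type are classical in output feedback design \cite{AM}.

\begin{theorem}\label{uniq}
There are positive constants $\delta_0,c_0$ with $c_0\delta_0<1$, depending on $L,n,m$ but not on $T$, with the following property. Suppose that (A3) and (A4) hold and that $\|\Gamma_1-\Gamma_2\|_\infty\le\delta$ for some $\delta\in(0,\delta_0]$. Then:
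\begin{enumerate}
\item[(i)] There is exactly one optimal gain $\Gamma_*$. A gain is optimal if and only if it is stationary and satisfies \eqref{quarter}.
\item[(ii)] $\|\mathcal T^k\Gamma_1-\Gamma_*\|_\infty\le(c_0\delta)^{k+1}$ for all $k\ge0$.
\item[(iii)] If $n=1$, then $\Gamma_*$ is the only stationary gain.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof constants depend only on $L,n,m$. Let
\[
\tau(t)=\min(1,T-t),\qquad r_0=1/(4L^3),\qquad\mathcal V_r=\{\Gamma:\|\Gamma-\Gamma_1\|_\infty\le r\}.
\]
Take $\delta\le r\le r_0$, and let $\Gamma$ and $\tilde\Gamma=\Gamma+\beta$ belong to $\mathcal V_r$. Then $|\Gamma-\Gamma_i|\le2r$ and $\|F_i\|\le c$. By (A4) and Gronwall's inequality, $\|\Phi_i(t,s)\|\le Le^{-(t-s)/(2L)}$ for $s\le t$. The same bounds hold for $\tilde\Gamma$. From \eqref{Lint}, \eqref{dL} and \eqref{Delta} we get
\begin{equation}\label{est}
c^{-1}\tau I\preceq\Lambda_i\preceq c\tau I,\qquad|\tL_i-\Lambda_i|\le c\tau\|\beta\|_\infty,\qquad|\Delta_i|\le cr^2 .
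\end{equation}
It follows that $E_i=(\Gamma-\Gamma_i)R_i-\Delta_iC_i'$ satisfies $|E_i|\le cr$. Then \eqref{dP} gives $|\tilde\Delta_i-\Delta_i|\le cr\|\beta\|_\infty$. By \eqref{coer} and \eqref{est},
\[
\|\mathcal L_t^{-1}\|\le c/\tau,\qquad\|\tilde{\mathcal L}_t^{-1}-\mathcal L_t^{-1}\|\le c\|\beta\|_\infty/\tau .
\]
Since $P_iC_i'=\Gamma_iR_i+\Delta_iC_i'$, every gain satisfies
\begin{equation}\label{T}
\mathcal T\Gamma-\Gamma_1=\mathcal L_t^{-1}\big(\Lambda_2(\Gamma_2-\Gamma_1)R_2+\Lambda_1\Delta_1C_1'+\Lambda_2\Delta_2C_2'\big).
\end{equation}
When we insert the preceding bounds, the factors $\tau$ cancel. So there is $c_1\ge1$ with
\[
\|\mathcal T\Gamma-\Gamma_1\|_\infty\le c_1(\delta+r^2),\qquad
\|\mathcal T\tilde\Gamma-\mathcal T\Gamma\|_\infty\le c_1r\|\beta\|_\infty .
\]

Let $r_1=\min(r_0,1/(2c_1))$ and $\delta_0\le r_1/(2c_1)$. For $r=2c_1\delta$, the map $\mathcal T$ sends $\mathcal V_r$ into itself and has Lipschitz constant at most $2c_1^2\delta\le1/2$. Its fixed point $\Gamma_*$ satisfies (ii) with $c_0=2c_1^2$. The Lipschitz bound with $r=r_1$ shows that $\Gamma_*$ is the only stationary gain in $\mathcal V_{r_1}$.

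At $\Gamma_*$ we have $|G_i|\le\|\Lambda_i\|\,|E_i|\le c\delta$. So \eqref{quarter} holds with $g_i=cL\delta$ and $\ell_i=L^2$ once $\delta_0$ is small. Theorem \ref{suff} now gives (i).

Let $n=1$, and let $\Gamma$ be any stationary gain. The $\Lambda_i$ are now positive numbers for $t<T$, and $\Lambda_1R_1+\Lambda_2R_2\succeq L^{-1}(\Lambda_1+\Lambda_2)I$. Whatever their size, \eqref{T} gives
\[
|\Gamma(t)-\Gamma_1(t)|\le c_2\big(\delta+\Delta_1(t)+\Delta_2(t)\big)
\]
with some $c_2\ge1$. We may assume $2c_2\delta_0\le r_1$. Suppose that $\Delta_1+\Delta_2$ reaches the value $\delta$, for the first time at $t_*$. Then $|\Gamma-\Gamma_1|\le2c_2\delta$ on $[0,t_*]$. Since $\Delta_i(t_*)$ depends only on the gain on this interval, the last bound in \eqref{est} gives $\delta\le c\delta^2$. This is false for small $\delta_0$. Hence $\Delta_1+\Delta_2<\delta$ on $[0,T]$, so $\Gamma\in\mathcal V_{r_1}$ and $\Gamma=\Gamma_*$.
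\end{proof}

\begin{example}
Under (A3) alone the optimal gain need not be unique. Let $n=m=d=2$, let $\mu_0$ be the standard normal distribution, and take
\[
A=\operatorname{diag}(1,-3),\quad B=0,\quad C=Q=Q_0=\Sigma=I,\quad D=-2I,\quad\sigma=\gamma=(1+u_1)I .
\]
Then $A_1=A_2$, $C_1=-C_2$ and $S_i=R_i=I$, so $J(-\Gamma)=J(\Gamma)$. For the constant gain $\Gamma=\left(\begin{smallmatrix}0&2\\-2&0\end{smallmatrix}\right)$, both $F_i$ have trace $-2$ and determinant $1$, so its cost is $O(T)$. The cost of the zero gain grows like $e^{2T}$. For large $T$, an optimal gain $\Gamma_*$ from Theorem \ref{exist} is therefore nonzero, and $-\Gamma_*$ is a second one.
\end{example}

\section{The scalar signal}

In this section $n=1$, $\Sigma=1$, and the coefficients do not depend on time. We first treat an observation noise that is the same for all particles. Then $R_2=0$, so Theorem \ref{uniq} does not apply, but \eqref{LMI} can be used with a nonconstant $\theta_2$.

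\begin{theorem}\label{scalar}
Let $n=m=1$ and $\Sigma=1$, and let the coefficients be constant in time. Suppose that $\gamma$ does not depend on $u$, that $R_1>0$, and that $C(C+D)>0$. If
\begin{equation}\label{lambda}
\frac{C(C+D)S_2}{R_1}\Big(\int_0^Te^{As}\,ds\Big)^2\le1,
\end{equation}
then there is exactly one stationary gain, and it is optimal. For $A<0$ this holds for every $T$ as soon as $C(C+D)S_2\le A^2R_1$.
\end{theorem}

\begin{proof}
By Theorem \ref{exist}, it is enough to show that any stationary gain $\Gamma$ is the only optimal gain. Changing the signs of $C,D,\Gamma$ if necessary, we may assume $C_1,C_2>0$. Since $R_2=0$, equation \eqref{stat} gives $\Gamma\ge0$ and $G_1=-G_2=C_2\Lambda_2P_2$.

Take $\theta_2=\Lambda_2P_2$. Then $G_2+\theta_2C_2=0$ and $\dot\theta_2=\Lambda_2S_2-P_2\ge-P_2$. Hence $\theta_2-(\dot\theta_2)^-\Lambda_2\ge0$ and $\mathcal M_2\succeq0$.

Let $\psi(t)=\int_0^te^{2As}ds$. Since $F_2\le A$, we have $P_2(t)\le S_2\psi(t)$ and $\Lambda_2(t)\le\psi(T-t)$. The function $\log\psi$ is strictly concave on $(0,\infty)$, so for $t\ne T/2$
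\[
\psi(t)\psi(T-t)<\psi(T/2)^2=\frac14\Big(\int_0^Te^{As}ds\Big)^2 .
\]
By \eqref{lambda}, $0\le G_1<R_1/(4C_1)$ almost everywhere. With $\theta_1=R_1/(4C_1^2)$ we obtain
\[
\det\mathcal M_1=\Big(\frac{R_1}{2C_1}\Big)^2-\Big(G_1+\frac{R_1}{4C_1}\Big)^2>0 .
\]
Thus $\mathcal M_1\succ0$, and Theorem \ref{suff} applies.
\end{proof}

With nondegenerate noises, the minimal cost can be found up to a bounded error without any smallness condition. On the set $\mathcal D=\{\Gamma\in\R^{1\times m}:\Gamma C_i>A_i,\ i=1,2\}$ define
\[
j(\Gamma)=\sum_{i=1}^2\frac{S_i+\Gamma R_i\Gamma'}{2(\Gamma C_i-A_i)} .
\]

\begin{theorem}\label{long}
Let $n=1$ and $\Sigma=1$, and let the coefficients be constant in time. Suppose that $S_i>0$ and $R_i\succ0$ for $i=1,2$, and that $\mathcal D\ne\emptyset$. Then $j$ attains its minimum $j_*$ at some $\Gamma_\infty\in\mathcal D$. There is a constant $c$, independent of $T$, such that
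\[
Tj_*-c\le\min_\Gamma J(\Gamma)\le J(\Gamma_\infty)\le Tj_*\qquad(T\ge2).
\]
\end{theorem}

\begin{proof}
The function $j$ tends to infinity at the boundary of $\mathcal D$ and at infinity, so $\Gamma_\infty$ exists. Put
\[
k_i=\Gamma_\infty C_i-A_i,\qquad p_i=\frac{S_i+\Gamma_\infty R_i\Gamma_\infty'}{2k_i},\qquad w_i=\frac{p_i}{2k_i}.
\]
For the constant gain $\Gamma_\infty$ we have $P_i(t)=p_i(1-e^{-2k_it})$. This gives the upper bound. The function
\[
f(x_1,x_2,\Gamma)=\sum_i\Big[x_i+w_i\Big(\frac{S_i+\Gamma R_i\Gamma'}{x_i}+2(A_i-\Gamma C_i)\Big)\Big]
\]
is convex on $(0,\infty)^2\times\R^{1\times m}$. At $(p_1,p_2,\Gamma_\infty)$ its value is $j_*$ and its derivatives in $x_i$ vanish. Its gradient in $\Gamma$ at that point is $\sum_i(\Gamma_\infty R_i-p_iC_i')/k_i=\nabla j(\Gamma_\infty)=0$. Hence $f\ge j_*$ everywhere.

For an arbitrary gain, \eqref{Delta} gives $P_i(t)\ge\Pi_i(t)>0$ for $t>0$. By \eqref{P},
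\[
\sum_i\Big(P_i+w_i\frac{d}{dt}\log P_i\Big)=f(P_1,P_2,\Gamma)\ge j_* .
\]
Multiply by $\chi(t)=\min(1,T-t)$ and integrate by parts on $[1,T]$:
\[
\Big(T-\frac32\Big)j_*\le\sum_i\Big[\int_1^T\chi P_i\,dt-w_i\log P_i(1)+w_i\int_{T-1}^T\log P_i\,dt\Big].
\]
On $(T-1,T]$, the inequality $\log x\le x$ gives $w_i\log P_i\le(1-\chi)P_i+w_i\log\big(w_i/(1-\chi)\big)$. So the right side is at most $J(\Gamma)+\sum_iw_i(1+\log w_i-\log\Pi_i(1))$. The last sum depends neither on $T$ nor on $\Gamma$.
\end{proof}

Finally we show that the constant $1$ in \eqref{lambda} and the constant $1/4$ in \eqref{quarter} are best possible. In particular, the necessary condition is not sufficient in general, even in dimension one with constant coefficients.

\begin{example}
Fix $1<\lambda<\nu\le480/463$. Let $n=m=d=1$ and $T=Q=Q_0=\Sigma=1$, and let $\mu_0$ be the standard normal distribution. For $\eps>0$ and $r\in\{0,\eps\}$ take
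\[
A=B=0,\qquad C=\eps,\qquad D=1-\eps,\qquad\sigma=\sqrt{\lambda/\eps}\;u,\qquad\gamma=1+\sqrt r\,u .
\]
Then $(C_1,S_1,R_1)=(1,0,1)$ and $(C_2,S_2,R_2)=(\eps,\lambda/\eps,r)$. We claim that for all small $\eps$ there is a stationary gain with $|G_i|\le\nu/4$ that is not optimal.

For $r=0$ the left side of \eqref{lambda} equals $\lambda$. For $r=\eps$ the two norm bounds in \eqref{quarter} hold with $g_i\ell_i=\nu/4$. Since $\nu$ can be arbitrarily close to $1$, the claim shows that neither constant can be increased.

\emph{Construction.} Let $\mathcal K$ be the set of pairs $(\Gamma,P)$ of $N$-Lipschitz functions on $[0,1]$ with
\[
0\le\Gamma(t)\le10t,\qquad0\le P(t)\le\tfrac{16}3t^3 .
\]
It is a compact convex subset of $C[0,1]^2$. The number $N$ is chosen below, and the constants in the following estimates depend neither on $N$ nor on $\eps$. Given $(\Gamma,P)\in\mathcal K$, compute $P_2$ and $\Lambda_2$ from $\Gamma$. Uniformly on $\mathcal K$,
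\[
\Lambda_2=(1-t)(1+O(\eps)),\qquad\eps P_2-r\Gamma=\lambda t(1+O(\eps)).
\]
For small $\eps$, the function $b=-G_2=\Lambda_2(\eps P_2-r\Gamma)$ therefore satisfies $0\le b\le\nu t(1-t)$. Let $\Lambda$ solve
\[
-\dot\Lambda=1-2b-2P\Lambda,\qquad\Lambda(1)=0 .
\]
The function $v=\Lambda-\frac\nu4(1-t)$ vanishes at $1$, and
\begin{align*}
-\dot v+2Pv&\ge1-\nu\Big[\frac14+2t(1-t)+\frac83t^3(1-t)\Big]\\
&=1-\nu\Big[\frac{463}{480}-\frac83\Big(t^2-\frac t2-\frac1{16}\Big)^2-\frac53\Big(t-\frac{13}{20}\Big)^2\Big]\ge0 .
\end{align*}
Hence $v\ge0$, and $w=b/\Lambda$ satisfies $0\le w\le4t$. Define $(\hat\Gamma,\hat P)$ by
\[
\frac{d}{dt}\hat P=w^2-\hat P^2,\qquad\hat P(0)=0,\qquad\hat\Gamma=\hat P+w .
\]
Then $0\le\hat P\le\frac{16}3t^3$ and $0\le\hat\Gamma\le10t$.

Both $\Lambda$ and $\Lambda_2$ vanish at $1$ and have derivative $-1+O(1-t)$. So their quotients by $1-t$ have bounded derivatives. Since $\Lambda/(1-t)\ge\nu/4$, the ratio $\Lambda_2/\Lambda$ is uniformly bounded and uniformly Lipschitz. From $w=(\eps P_2-r\Gamma)\Lambda_2/\Lambda$ we see that $w$, $\hat P$ and $\hat\Gamma$ have Lipschitz constants at most $c(1+\eps N)$.

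Take $N=2c$ and $\eps\le1/N$. Then $(\Gamma,P)\mapsto(\hat\Gamma,\hat P)$ maps $\mathcal K$ into itself. Uniform convergence of $(\Gamma,P)$ implies pointwise convergence of $w$ on $[0,1)$, and the Lipschitz bound makes this convergence uniform. So the map is continuous, and Schauder's theorem gives a fixed point. At this point $w=\Gamma-P$ and $b=w\Lambda$, whence
\[
\dot P=\Gamma^2-2\Gamma P,\qquad-\dot\Lambda=1-2\Gamma\Lambda .
\]
Thus $P=P_1$, $\Lambda=\Lambda_1$ and $G_1=\Lambda w=b=-G_2$. The gain $\Gamma$ is stationary, and $|G_i|\le\nu/4$.

\emph{The gain is not optimal.} Expanding the exponential in
\[
J_2(\Gamma)=\int_0^1\!\!\int_0^t\exp\Big(-2\eps\int_s^t\Gamma\Big)\Big(\frac\lambda\eps+r\Gamma(s)^2\Big)ds\,dt,
\]
we find, uniformly on bounded sets of gains,
\[
J(\Gamma)=\frac\lambda{2\eps}+J_0(\Gamma)+O(\eps),\qquad
J_0(\Gamma):=J_1(\Gamma)-2\lambda\int_0^1t(1-t)\Gamma(t)\,dt .
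\]
The functional $J_0$ does not depend on $\eps$. For the stationary gain above, $\Gamma\le10t$ gives $J_0(\Gamma)\ge-5\lambda/3>-2$.

Since $\lambda>1$, the function $1-4\lambda t(1-t)$ is negative near $t=1/2$. So there is a continuous $\varphi>0$ on $[0,1]$ with $\int_0^1(1-4\lambda t(1-t))\varphi\,dt<0$. For the gain $k\varphi$, the function $\eta=P_1/k$ solves $\dot\eta=-2k\varphi(\eta-\varphi/2)$ with $\eta(0)=0$. As $k\to\infty$, it converges boundedly to $\varphi/2$ on $(0,1]$. Therefore
\[
\frac{J_0(k\varphi)}k\longrightarrow\frac12\int_0^1\big(1-4\lambda t(1-t)\big)\varphi(t)\,dt<0 .
\]
Fix $k$ with $J_0(k\varphi)<-3$. For small $\eps$, the gain $k\varphi$ has a smaller cost than the stationary gain. This proves the claim.
\end{example}

\end{document}
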